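# Worst-Case Travel Time for Escort-Assisted Evasion from a Field of Sensing-Limited Pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader in the plane must reach a goal at distance $D$ while staying at least $R$ away from every pursuer. Each pursuer rests until a single escort comes within the sensing radius $r<R$, and then chases that escort by pure pursuit. We assume unit top speeds, known pursuer positions, point capture, and a pursuer-free disk of radius $10R$ around the team's starting point. For $1<R/r\le 1.4$, we prove that the minimum travel time, in the worst case over all finite sets of pursuers, is $cD+O(R)$ for an explicit constant $c=c(R/r)$. The lower bound holds for every escort maneuver and for any behavior of the triggered pursuers. It is matched by a periodic slalom of the escort. For small margins, $c\approx1+2.355\,(R-r)/r$. For every $R>r$, the worst-case time per unit distance is asymptotically between $R/r$ and $R/r+1$.

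## I. Introduction

A vehicle that must keep clear of reactive threats can be helped by a teammate that draws them away. Such problems belong to pursuit–evasion theory [1], [2]. Recent studies use sacrificial agents to locate a threat [3] and decoys to occupy interceptors [4].

The closest work is that of Faysal et al. [5], whose model we adopt. There, an escort triggers one equally fast pursuer and flees along a straight line. The leader keeps a separation $R=r+\epsilon$, where $r$ is the sensing radius. When the direct route is blocked, the optimal leader path after engagement consists of a segment, a boundary arc, and another segment. Several pursuers and other pursuer responses are left open in [5].

With one pursuer located away from the start and the goal, the escort can save little: flying around the safety disk adds at most $(\pi-2)R$ to the path. With many pursuers the goal may be unreachable without an escort. It is then natural to ask how close to straight-line speed any escort strategy can bring the leader. The obstruction is the margin $\epsilon$, because the escort clears a swath of width $2r$ while the leader needs a channel of width $2R$.

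This connects the problem to lawn mowing [6], [7] and to maximal distance minimizers [8], [9]. Those problems seek a shortest tour or connected set whose $r$-neighborhood covers a prescribed set. Here the set to be covered is also free, since the leader chooses its route. The standard area argument gives a slowdown of at least $R/r$, and we know of no stronger earlier bound for this problem.

This paper makes three contributions. First, for $R/r\le1.5$ we prove a lower bound $cD-O(R)$ that holds even if triggered pursuers vanish. Second, for $R/r\le1.4$ we construct a matching strategy. It takes the leader through any finite field of pure pursuers lying outside the starting disk, and no pursuer ever reaches the escort. For the radii used in [5], $c\approx1.237$, whereas the area bound is $1.111$. Third, we determine the worst-case slowdown to within an additive $1$ for every margin.

The lower bound views the channel as swept by an extensible rod that is moved one end at a time. Related rod problems, with a different cost, are solved in [10], [11]. The tangent–arc–tangent portion of our slalom resembles the horseshoe minimizers of [8].

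Section II states the problem and defines $c$. Section III proves the lower bound, and Section IV constructs the matching trajectories. Section V treats large margins, Section VI gives numerical values, and Section VII concludes.

## II. Problem Formulation

### A. Agents and Engagement

The leader $L$ and the escort $E$ start at the origin and move with speed at most $1$. The goal is $D\mathbf e$, where $\mathbf e=(1,0)$ and $D>0$. A *field* is a finite set of initial pursuer positions. It is *admissible* if all of them are at distance at least $10R$ from the origin. The team knows the field.

A pursuer is stationary until the escort first comes within distance $r$. It is then *triggered* and moves toward the escort's current position at unit speed. A *plan* with arrival time $t_f$ consists of leader and escort trajectories such that

- $\mathbf x_L(t_f)=D\mathbf e$;
- the leader is at distance at least $R$ from every pursuer on $[0,t_f]$;
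- the escort coincides with no pursuer on $[0,t_f]$.

Since $R>r$, the leader never enters a sensing region. We write

$$\epsilon=R-r,\qquad \rho=R/r,\qquad q=2R-r,$$

$$\mathbf n_\theta=(\sin\theta,\cos\theta),\qquad \boldsymbol\tau_\theta=(\cos\theta,-\sin\theta).$$

The letter $K$ denotes an absolute constant, which may change between occurrences.

### B. Worst-Case Minimum-Time Problem

The quantity of interest is

$$V(D)=\sup_{\text{admissible fields}}\ \inf_{\text{plans}}\ t_f .$$

The number of pursuers is unrestricted.

### C. The Slowdown Constant

For $1<\rho\le3/2$, let $0<a<s<\pi/4$ solve

$$2R(1-\cos a)=r(1-\cos s),\qquad R\cos(2s-a)=r\cos s. \tag{1}$$

Put $h=s-a$ and $p=R\cos h-r$. Define $\psi\in(a,\pi/2)$ and $c$ by

$$\tan\psi-\psi=\tan a-a+\frac{2p\sin h}{q\cos a},\qquad c=\frac{q}{R\cos\psi}. \tag{2}$$

Finally, let $\alpha=\psi-a$, $\delta=R(c-1)-2\epsilon$, and

$$f(\xi)=2R\sin\xi+R\sin(\xi+2h)-2r\sin(\xi+h)=R\sin\xi+2p\sin(\xi+h).$$

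**Lemma 1 (Parameter Relations).** *For $1<\rho\le 3/2$, these quantities are uniquely defined and $c$ is a continuous function of $\rho$. Moreover:*

1. *$0<h\le a$ and $0<p\le\epsilon$.*
2. *$f(a)=q(\tan\psi-\alpha)$, and for every $\theta$,*
$$f(\theta-\alpha)+q\alpha\cos(\theta-\psi)=Rc\sin\theta. \tag{3}$$
3. *$q\alpha\tan\psi\le2\epsilon$, $\ \alpha\le2h$, and $q\alpha\le2r\sin s$.*
4. *$\delta\le q\alpha\sin\psi$ and $1<c<3$.*
5. *If $\rho\le7/5$, then $\psi<0.81$ and $\epsilon\le r\cos(\psi+h)$.*

The proof is elementary and appears in the Appendix.

## III. Lower Bound for Arbitrary Escort Maneuvers

### A. Reduction to a Covering Problem

**Lemma 2 (Dense Fields).** *Let $\rho>1$, $0<\eta<R$, and $\bar t>0$. There is an admissible field with the following property. Every plan with $t_f\le\bar t$ yields a curve $\gamma_1$ from $0$ to $D\mathbf e$, of length at most $t_f+K\rho R$, that passes within $r+\eta$ of every point at distance less than $R-\eta$ from the leader's path. This holds whatever the pursuers do after being triggered.*

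*Proof.* Take a square grid that has a point within $\eta$ of every point of the plane. Place a pursuer at each grid point $P$ with $10R\le\|P\|\le\bar t+R$.

Call a pursuer *relevant* if its initial position is at distance less than $R$ from the leader's path. Such a pursuer must be triggered before the leader comes that close. Let $t_1$ be the last trigger time of a relevant pursuer, or $0$ if there is none.

At some time $t_2\ge t_1$ the leader is within $R+r$ of $\mathbf x_E(t_1)$. Hence the escort's path on $[0,t_1]$, followed by a segment to the goal, has length at most $t_1+R+r+(t_f-t_2)\le t_f+2R$. To obtain $\gamma_1$, prepend a closed sweep of length at most $K\rho R$ that passes within $r$ of every point of the disk $\|Z\|\le11R$.

Any point outside this disk and at distance less than $R-\eta$ from the leader's path is within $\eta$ of the initial position of a relevant pursuer. It is therefore within $r+\eta$ of $\gamma_1$. ∎

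A *track* is a simple polygonal line $\gamma(t)=(x(t),y(t))$, $t\in\mathbb R$, parameterized by arc length, that runs along the $x$-axis in the positive direction for all large $|t|$. Its *excess* is

$$\mathcal E(\gamma)=\int_{\mathbb R}\bigl(1-\dot x(t)\bigr)\,dt .$$

The integrand is nonnegative. The next lemma uses the classical uncrossing argument for traveling salesman paths.

**Lemma 3 (Removal of Crossings).** *Let $\gamma_1$ be a curve of length $\ell$ from $0$ to $D\mathbf e$, and let $\eta>0$. There is a track $\gamma$ with $\mathcal E(\gamma)\le\ell-D+\eta$ such that every point of $\gamma_1$ is at distance less than $\eta$ from $\gamma$.*

*Proof.* Take a finite $\eta/2$-dense sample of $\gamma_1$ containing its endpoints, and add $(\pm\Lambda,0)$ for a large $\Lambda$. Perturb the sample slightly so that no three of the points are collinear. Visiting them in their original order gives a path from $(-\Lambda,0)$ to $(\Lambda,0)$ of length at most $\ell+2\Lambda-D+\eta$.

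A shortest path through the same points with the same ends is simple, since reversing the portion between two crossing edges would shorten it. Extend this path by two horizontal rays. ∎

### B. Banks and Contact Times

In this subsection, $\gamma$ is a track, $\sigma$ is a curve from $0$ to $D\mathbf e$, and for all $Z$,

$$\operatorname{dist}(Z,\sigma)<R\ \Longrightarrow\ \operatorname{dist}(Z,\gamma)<r. \tag{4}$$

**Lemma 4 (Two Banks).** *There are compact connected sets $\Gamma_1,\Gamma_2\subset\{Z:\operatorname{dist}(Z,\gamma)=r\}$, each meeting both lines $x=0$ and $x=D$, with $\operatorname{dist}(\Gamma_1,\Gamma_2)\ge2R$.*

*Proof.* We use two standard facts [12, §§46, 57]. First, if $N$ is a connected subset of a connected space $S$ and $U$ is a component of $S\setminus N$, then $S\setminus U$ is connected. Second, a convex planar set is unicoherent: whenever it is the union of two closed connected subsets, their intersection is connected.

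Work in the strip $S=[0,D]\times\mathbb R$. Let $\sigma_0\subset S$ be a portion of $\sigma$ joining its two sides. Let $N$ be the component containing $\sigma_0$ of the bounded, relatively open set $\{Z\in S:\operatorname{dist}(Z,\gamma)<r\}$. Let $U_1$ and $U_2$ be the components of $S\setminus N$ containing the upper and lower ends of the strip, and set

$$\Gamma_i=U_i\cap\overline{S\setminus U_i}.$$

By the two facts, $\Gamma_i$ is connected. It is a closed subset of $\overline N\setminus N$, so it is compact and its points are at distance exactly $r$ from $\gamma$. Each side of $S$ meets both $U_i$ and $N$, and therefore meets $\Gamma_i$.

The curve $\sigma_0$ separates the two ends of the strip. Thus a segment from $\Gamma_1$ to $\Gamma_2$ meets $\sigma_0$. By (4), both of its endpoints are at distance at least $R$ from the meeting point. ∎

We call $\Gamma_1$ and $\Gamma_2$ the *banks*. A *gap* of a compact subset of $\mathbb R$ is a bounded component of its complement.

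**Lemma 5 (Contact Structure).** *For each bank $\Gamma$ there is a nonempty compact set $\mathcal T\subset\mathbb R$ such that:*

1. *$\operatorname{dist}(\gamma(t),\Gamma)=r$ for all $t\in\mathcal T$;*
2. *for each gap $(t,t')$ of $\mathcal T$, some $P\in\Gamma$ satisfies $\|\gamma(t)-P\|=\|\gamma(t')-P\|=r$;*
3. *each $P\in\Gamma$ is at distance $r$ from $\gamma(t)$ for some $t\in[\min\mathcal T,\max\mathcal T]$.*

*Proof.* Call $t$ a *contact time* of $P\in\Gamma$ if $\|\gamma(t)-P\|=r$. Let $I_P=(t_P^-,t_P^+)$ be the open, possibly empty, interval between the first and last contact times of $P$. Let $\mathcal T$ consist of all contact times that lie in no $I_P$. This set is compact and contains the earliest and latest contact times, which gives 1 and 3.

Suppose $t\in(\min\mathcal T,\max\mathcal T)$ is not a contact time. The points with a contact before $t$ and those with a contact after $t$ form two nonempty closed sets covering $\Gamma$. They intersect because $\Gamma$ is connected, so $t$ lies in some $I_P$. Hence the gaps of $\mathcal T$ are the components of $\bigcup_P I_P$.

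We claim that any two intervals $I_P$, $I_Q$ are nested or disjoint. Otherwise we may assume $t_P^-<t_Q^-<t_P^+<t_Q^+$, so that $P\ne Q$. The connected set $\Gamma$ lies on one side of $\gamma$. The two-segment paths $\gamma(t_P^-)\,P\,\gamma(t_P^+)$ and $\gamma(t_Q^-)\,Q\,\gamma(t_Q^+)$ run on that side and have alternating endpoints. By the Jordan curve theorem they meet at a point $Z$, which then has two distinct nearest points on $\gamma$. But on a segment from $P$ to one of its nearest points on $\gamma$, every point other than $P$ has a unique nearest point. Thus $Z=P$, and likewise $Z=Q$, a contradiction.

It follows that every compact subinterval of a gap lies in a single $I_P$, itself contained in the gap. Exhausting the gap and using the compactness of $\Gamma$ gives 2. ∎

### C. A Potential Function

Assume from now on in this section that $\rho\le3/2$. While the track follows one bank, it effectively stays at distance at least $q$ from a pivot on the other bank. We measure its progress by a potential on $\Omega=\{Z:\|Z\|\ge q\}$, where $Z=(x,y)$ is the position relative to the pivot.

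For $Z\in\Omega$ with $x,y\ge0$, let

$$g_0(Z)=\int_0^\alpha (q-Z\cdot\mathbf n_\beta)_+\,\mathbf 1\{Z\cdot\boldsymbol\tau_\beta>0\}\,d\beta . \tag{5}$$

Extend $g_0$ to be odd in $x$ and even in $y$. For $\theta\in[0,\pi/2]$, put

$$z_\theta=2R\sin\alpha\,(1-\cos\theta),\qquad H(z_\theta)=\min\{z_\theta,\ (c-1)R\sin\theta\}. \tag{6}$$

As a function of $z_\theta$, the second entry of the minimum traces a quarter ellipse. Thus $H$ is concave, increasing, and $1$-Lipschitz on $[0,2R\sin\alpha]$, with $H(0)=0$. Extend $H$ to an odd function and define

$$\Phi_0=x+g_0,\qquad \Phi=x+H(g_0).$$

Note that $\Phi(-Z)=-\Phi(Z)$.

**Lemma 6 (Motion Along a Bank).** *We have $|g_0|\le(q-|y|)_+\sin\alpha$, and in particular $|\Phi-x|\le2R$. The change of $\Phi$ along any rectifiable curve in $\Omega$ is at most the length of the curve.*

*Proof.* Let $Z=\|Z\|\mathbf n_\vartheta$ lie in the first quadrant. The integrand in (5) is positive exactly when $\beta<\vartheta-\arccos(q/\|Z\|)$. Let $\beta(Z)$ be the point of $[0,\alpha]$ nearest to this threshold. Since

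$$\partial_\beta\,(Z\cdot\boldsymbol\tau_\beta+q\beta)=q-Z\cdot\mathbf n_\beta, \tag{7}$$

we obtain $\Phi_0(Z)=Z\cdot\boldsymbol\tau_{\beta(Z)}+q\beta(Z)$. The right side of (7) vanishes at $\beta(Z)$ when $0<\beta(Z)<\alpha$. Therefore $\nabla\Phi_0=\boldsymbol\tau_{\beta(Z)}$.

In particular, $|\partial_yg_0|\le\sin\alpha$. Also $\beta(Z)=0$, and hence $g_0=0$, when $y\ge q$. This proves the bound on $g_0$ and the continuity of its extension.

The function $\Phi_0$ is thus continuous on $\Omega$ and piecewise $C^1$ with unit gradient in the interior. Its change along a curve is at most the length of the curve. Since $H$ is increasing and $1$-Lipschitz, the change of $\Phi$ between two points is a convex combination of the changes of $x$ and $\Phi_0$. ∎

The next inequality accounts for a move from one bank to the other. It is the source of the constant $c$.

**Lemma 7 (Change of Bank).** *Let $\|B\|\ge2R$, and let $X,X'$ lie in the closed disk $\mathcal B$ of radius $r$ about $B$. Then*

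$$\|X+X'-B\|+\Phi(X)+\Phi(X')\ \ge\ c\,\mathbf e\cdot B. \tag{8}$$

*Proof.* For a function $F$ on $\mathcal B\subset\Omega$, write

$$\Delta[F]=\|X+X'-B\|+F(X)+F(X')-c\,\mathbf e\cdot B .$$

For every unit vector $\mathbf w$,

$$\Delta[F]\ge2\min_{Z\in\mathcal B}\bigl(F(Z)+\mathbf w\cdot Z\bigr)-\mathbf w\cdot B-c\,\mathbf e\cdot B. \tag{9}$$

By symmetry in $y$, assume $B=d\,\mathbf n_{\pm\theta}$ with $d\ge2R$ and $\theta\in[0,\pi/2]$. On $\mathcal B$ we have $y\ge2R\cos\theta-r$. Lemma 6 and (6) then give

$$|g_0|\le z_\theta,\qquad|\Phi-x|\le(c-1)R\sin\theta\qquad\text{on }\mathcal B. \tag{10}$$

If $B=d\,\mathbf n_{-\theta}$, then (9) with $\mathbf w=-\mathbf e$ yields $\Delta[\Phi]\ge(c-1)(d-2R)\sin\theta\ge0$. From now on, $B=d\,\mathbf n_\theta$ with $\theta>0$.

*Step 1: a lower bound for $\Phi_0$ on $\mathcal B$.* For $Z\in\mathcal B$ and $0\le\beta'\le\theta$,

$$Z\cdot\boldsymbol\tau_{\beta'}\le0\ \Longrightarrow\ Z\cdot\mathbf n_{\beta'}\ge q. \tag{11}$$

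Indeed, $B\cdot\boldsymbol\tau_{\beta'}\ge0$, so the projection of $Z$ onto the line $\mathbb R\mathbf n_{\beta'}$ also lies in $\mathcal B\subset\Omega$. Hence $|Z\cdot\mathbf n_{\beta'}|\ge q$, while $Z\cdot\mathbf n_{\beta'}\ge-r>-q$.

Taking $\beta'=0$ shows that points of $\mathcal B$ with $x\le0$ have $y\ge q$. Thus $g_0\ge0$ on $\mathcal B$.

Let $\beta$ be the point of $[0,\alpha]$ nearest to $\theta-a$, so that $\beta\le\theta$. For $Z\in\mathcal B$ with $y\ge0$, (5) and (11) give

$$\int_0^\beta(q-Z\cdot\mathbf n_{\beta'})\,d\beta'\le g_0(Z).$$

(When $x<0$, the integrand is nonpositive by (11).) By (7), this says $\Phi_0(Z)\ge Z\cdot\boldsymbol\tau_\beta+q\beta$. If $y<0$, the mirror image $(x,-y)$ lies in $\mathcal B$ and has the same value of $\Phi_0$. Consequently,

$$\Phi_0(Z)\ge q\beta+\min\{Z\cdot\boldsymbol\tau_\beta,\ Z\cdot\boldsymbol\tau_{-\beta}\}\qquad\text{on }\mathcal B. \tag{12}$$

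*Step 2: the inequality for $\Phi_0$.* Take $\mathbf w=-\boldsymbol\tau_{2\theta+2h-\beta}$ and put $\xi=\theta-\beta$, so that $\mathbf w\cdot B=d\sin(\xi+2h)$. The minimum of $(\boldsymbol\tau_{\pm\beta}+\mathbf w)\cdot Z$ over $\mathcal B$ is $\mathbf w\cdot B+m_\pm$, where

$$m_+=d\sin\xi-2r\sin(\xi+h),\qquad m_-=d\sin(\theta+\beta)-2r\sin(\theta+h).$$

Because $\beta\le\alpha\le2h$ and $d\cos(\beta/2)\ge r$,

$$m_--m_+=4\sin\tfrac\beta2\,\Bigl[d\cos\theta\cos\tfrac\beta2-r\cos\bigl(\theta+h-\tfrac\beta2\bigr)\Bigr]\ge0 .$$

Set $G=f(\xi)+q\beta-Rc\sin\theta$. Then (9) and (12) give

$$\begin{aligned}\Delta[\Phi_0]&\ge2d\sin\xi+d\sin(\xi+2h)-4r\sin(\xi+h)+2q\beta-cd\sin\theta\\&=\frac dR\,G+\Bigl(\frac dR-2\Bigr)\bigl(2r\sin(\xi+h)-q\beta\bigr).\end{aligned}$$

The last term is nonnegative. This is clear if $\beta=0$. If $\beta>0$, then $\xi+h\in[s,\pi-s]$, and $q\beta\le2r\sin s$ by Lemma 1. For $G$ there are three ranges.

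- If $\theta\ge\psi$, then $\beta=\alpha$, and (3) gives $G=q\alpha(1-\cos(\theta-\psi))$.
- If $a\le\theta\le\psi$, then $\xi=a$ and $dG/d\theta=q-Rc\cos\theta\le0$. Since $G$ vanishes at $\psi$, it is nonnegative.
- If $\theta\le a$, then $G=f(\theta)-Rc\sin\theta$. This sinusoid is nonnegative at $0$ and at $a$, and hence between them.

We conclude that

$$\Delta[\Phi_0]\ge0\ \text{ always},\qquad\Delta[\Phi_0]\ge2q\alpha\bigl(1-\cos(\theta-\psi)\bigr)\ \text{ if }\theta\ge\psi. \tag{13}$$

*Step 3: passing to $\Phi$.* Applying (9) to $F=x$ with $\mathbf w=-\boldsymbol\tau_{2\theta}$, and using $c<3$, gives

$$\Delta[x]\ge\bigl((3-c)d-4r\bigr)\sin\theta\ge-2\delta\sin\theta. \tag{14}$$

Let

$$\lambda=\frac{H(z_\theta)}{z_\theta}=\min\Bigl\{1,\ \frac{c-1}{2\sin\alpha\,\tan(\theta/2)}\Bigr\}.$$

On $\mathcal B$ we have $0\le g_0\le z_\theta$, so concavity gives $H(g_0)\ge\lambda g_0$. Therefore

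$$\Delta[\Phi]\ge\lambda\,\Delta[\Phi_0]+(1-\lambda)\,\Delta[x].$$

If $\lambda=1$ or $\delta\le0$, the proof is complete.

Otherwise put $\nu=\delta/(q\alpha\sin\psi)$, which lies in $(0,1]$ by Lemma 1. The same lemma gives

$$R(c-1)=2\epsilon+\delta\ge q\alpha(\tan\psi+\nu\sin\psi)\ge2(1+\nu)\,q\alpha\tan(\psi/2).$$

The last inequality is linear in $\nu$ and holds at $\nu=0$ and $\nu=1$. With $\zeta=\tan(\psi/2)/\tan(\theta/2)$, it follows that $1>\lambda\ge(1+\nu)\zeta$. In particular, $\theta>\psi$.

Now use (13), (14), and the identity $1-\cos(\theta-\psi)=\sin\theta\sin\psi\,(1-\zeta)^2/(2\zeta)$:

$$\begin{aligned}\frac{\Delta[\Phi]}{q\alpha\sin\psi\sin\theta}&\ge\frac{\lambda(1-\zeta)^2}{\zeta}-2\nu(1-\lambda)\\&\ge(1+\nu)(1-\zeta)^2-2\nu\bigl(1-(1+\nu)\zeta\bigr)\\&=(1+\nu)(\zeta-1+\nu)^2+\nu^2(1-\nu)\ \ge\ 0.\end{aligned}$$

This proves (8). ∎

### D. Summation Along the Track

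**Proposition 1 (Channel Inequality).** *Let $1<\rho\le3/2$. If a track $\gamma$ and a curve $\sigma$ from $0$ to $D\mathbf e$ satisfy (4), then $\mathcal E(\gamma)\ge(c-1)D-12R$.*

*Proof.* Let $t_a$ be the last time with $x(t)\le r$, and let $t_b$ be the first time with $x(t)\ge D-r$. Put

$$b_0=\max_{t\le t_a}x(t)-r,\qquad b_1=D-r-\min_{t\ge t_b}x(t).$$

Both are nonnegative. Moving backward by a distance $b$ costs excess at least $2b$. So the excess before $t_a$ is at least $2b_0$, and the excess after $t_b$ is at least $2b_1$.

If $t_b\le t_a$, then $b_0\ge D-2r$, and the claim follows from $c<3$. Assume therefore that $t_a<t_b$, and put $J=[t_a,t_b]$.

Let $\mathcal T_1,\mathcal T_2$ be the sets given by Lemma 5. They are disjoint, because the banks are more than $2r$ apart. Each bank meets $x=0$ and $x=D$, so $J\subset[\min\mathcal T_j,\max\mathcal T_j]$ for $j=1,2$.

If $J$ meets neither set, it lies in a gap of $\mathcal T_1$. The point $P$ of that gap satisfies $D-2r-b_1\le\mathbf e\cdot P\le b_0+2r$. Then $\mathcal E(\gamma)\ge2(D-4r)$, which suffices.

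Otherwise, split $(\mathcal T_1\cup\mathcal T_2)\cap J$ into maximal blocks of consecutive times from the same set. There are finitely many blocks, since the sets are compact and disjoint. Let $t_i\le t_i'$ be the first and last times of block $i$, for $i=1,\dots,n$.

The interval $[t_i,t_i']$ lies in a gap of the other set. Let the *pivot* $C_i$ be the point that Lemma 5 assigns to that gap. The gap ends at $t_{i+1}$ if $i<n$, and it begins at $t'_{i-1}$ if $i>1$. Consecutive pivots lie on different banks. Hence, for $i<n$,

$$\|C_{i+1}-C_i\|\ge2R,\qquad\|\gamma(t_i')-C_{i+1}\|=\|\gamma(t_{i+1})-C_i\|=r. \tag{15}$$

The first of these gaps begins before $t_a$, and the last ends after $t_b$. Therefore

$$\mathbf e\cdot(C_n-C_1)\ge D-4r-b_0-b_1. \tag{16}$$

Suppose block $i$ belongs to $\mathcal T_j$. On each gap of $\mathcal T_j$ inside $[t_i,t_i']$, replace $\gamma$ by its chord. The resulting curve has length at most $t_i'-t_i$. By Lemma 5 and the convexity of disks, it stays within $r$ of $\Gamma_j$. It therefore stays at distance at least $q$ from $C_i$, and Lemma 6 gives

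$$t_i'-t_i\ge\Phi(\gamma(t_i')-C_i)-\Phi(\gamma(t_i)-C_i). \tag{17}$$

Next, (15) allows us to apply Lemma 7 with

$$B=C_{i+1}-C_i,\qquad X=\gamma(t_i')-C_i,\qquad X'=C_{i+1}-\gamma(t_{i+1}).$$

Here $X+X'-B=\gamma(t_i')-\gamma(t_{i+1})$, and $\Phi$ is odd. Thus

$$t_{i+1}-t_i'\ge c\,\mathbf e\cdot(C_{i+1}-C_i)+\Phi(\gamma(t_{i+1})-C_{i+1})-\Phi(\gamma(t_i')-C_i). \tag{18}$$

The sum of (17) and (18) over all $i$ telescopes. Using $|\Phi-x|\le2R$, we obtain

$$(t_n'-t_1)-\bigl(x(t_n')-x(t_1)\bigr)\ge(c-1)\,\mathbf e\cdot(C_n-C_1)-4R.$$

The left side is at most the excess on $J$. By (16) and $c-1<2$,

$$\mathcal E(\gamma)\ge2b_0+2b_1+(c-1)(D-4r-b_0-b_1)-4R\ge(c-1)D-12R.\qquad∎$$

**Theorem 1 (Lower Bound on the Travel Time).** *Let $1<R/r\le3/2$. For every $D$ there is an admissible field in which every plan has $t_f\ge cD-KR$. This remains true under any behavior of the triggered pursuers, including their removal.*

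*Proof.* Apply Lemma 2 with $\bar t=3D$ and $\eta<\epsilon/3$. Plans with $t_f>3D$ already satisfy the bound. For any other plan, Lemmas 2 and 3 give a track with excess at most $t_f-D+KR$. This track and the leader's path satisfy (4) with the radii $R'=R-\eta$ and $r'=r+2\eta$.

Proposition 1 gives $t_f\ge c(R'/r')\,D-KR$. By continuity, we can choose $\eta$ so small that $|c(R'/r')-c(R/r)|\,D\le R$. ∎

## IV. Trajectory Construction and Worst-Case Value

### A. The Slalom

Let $\rho\le7/5$. For $j\in\mathbb Z$, define pivots and their midpoints by

$$C_j=\bigl((2j+1)R\sin\psi,\ (-1)^{j+1}R\cos\psi\bigr),\qquad M_j=(2jR\sin\psi,\ 0).$$

The leader's path $\sigma$ joins $M_j$ to $M_{j+1}$ by the minor arc of radius $R$ about $C_j$. It is a $C^1$ graph over the $x$-axis, with slope at most $\tan\psi$ in absolute value.

To describe the escort's path $\gamma$, use coordinates centered at $C_0$. Then $C_1=2R\mathbf n_\psi$ and $M_1=R\mathbf n_\psi$. Put

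$$X=2R\mathbf n_\psi-r\mathbf n_{\psi+h}.$$

Starting from $q\mathbf n_0$, the escort follows

1. the circle of radius $q$ about $C_0$, up to $q\mathbf n_\alpha$;
2. the segment from $q\mathbf n_\alpha$ to $X$;
3. the segment from $X$ to $M_1$.

The rest of $\gamma$ is generated by reflections in the vertical lines through the $C_j$ and by half-turns about the $M_j$. These maps also preserve $\sigma$. In particular, $\gamma$ continues straight through $M_1$ to the corner $Y=r\mathbf n_{\psi+h}$.

The first equation of (1) says that $X\cdot\mathbf n_\alpha=q$. So the second piece is tangent to the circle and has length $2R\sin a-r\sin s$. The second equation says that $M_1-X$ is perpendicular to $\mathbf n_{\psi+s+h}$. So the third piece has length $R\sin(s+h)-r\sin s$.

By Lemma 1, the three pieces have total length $q\alpha+f(a)=q\tan\psi$. They advance $R\sin\psi$ horizontally, so the length per unit advance is exactly $c$.

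In the original coordinates, parameterize $\gamma$ by arc length with $\gamma(0)=M_0=0$. Comparing with the nearest time at which $\gamma$ passes through some $M_j$, and using $\psi<0.81$ and $q\le9R/7$, gives

$$\|\gamma(t)-(t/c)\,\mathbf e\|\le q\tan\psi+R\sin\psi<2.4R. \tag{19}$$

**Lemma 8 (Coverage).** *For $\rho\le7/5$, every point at distance less than $R$ from $\sigma$ is within $r$ of $\gamma$.*

*Proof.* Such a point lies on the normal to $\sigma$ at a nearest point. It therefore lies in a sector of radius $2R$ and half-angle $\psi$ about some $C_j$. By symmetry it suffices to cover the points $m\mathbf n_\theta$ with $0\le m\le2R$ and $0\le\theta\le\psi$, in coordinates centered at $C_0$.

The disk of radius $r$ about $Y$ contains $m\mathbf n_\theta$ whenever $m\le2r\cos(\psi+h-\theta)$. By Lemma 1, this includes all points with $m\le2\epsilon$. It also includes $M_1$, since $h<\pi/8$ gives $R\le2r\cos h$. For $\theta\le\alpha$, the remaining range $2\epsilon=q-r\le m\le q+r$ is covered from the point $q\mathbf n_\theta$ of $\gamma$.

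Cut the sector $\alpha\le\theta\le\psi$ along the segment from $U=2\epsilon\,\mathbf n_\alpha$ to $M_1$. The inner part is a triangle whose vertices lie in the disk about $Y$, so it is covered. The outer part is the convex hull of $U$, $M_1$, and the arc $\{2R\mathbf n_\theta:\alpha\le\theta\le\psi\}$.

Let $\Sigma$ be the closed $r$-neighborhood of the segment $[q\mathbf n_\alpha,X]$. It is convex and contains $U$. It contains $M_1$ because $\|M_1-X\|=\|M_1-Y\|\le r$. It remains to show that $\Sigma$ contains the arc.

Along the arc, the $\mathbf n_\alpha$-coordinate lies in $[2R\cos a,2R]\subset[q,q+r]$, and the $\boldsymbol\tau_\alpha$-coordinate increases from $0$. The arc is therefore in $\Sigma$ until the latter coordinate reaches $X\cdot\boldsymbol\tau_\alpha$. The rest is a minor arc of radius $2R>r$ with both ends in the disk of radius $r$ about $X$, so it lies in that disk. ∎

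### B. Safety of Both Agents

The next lemma turns a covering pair of paths into a plan. It uses the classical first integral of equal-speed pursuit of a target moving on a line; see [13] for this pursuit problem.

**Lemma 9 (From Coverage to a Plan).** *Let $R>r$ and $k>1$. Let $\gamma:\mathbb R\to\mathbb R^2$ have unit speed, with $\gamma(0)=0$ and $\|\gamma(t)-(t/k)\mathbf e\|\le2.4R$. Let $\sigma$ be a graph over the $x$-axis that lies in $|y|\le R$, has slope at most $\sqrt{k^2-1}$ in absolute value, and contains all points $(j\ell,0)$, $j\in\mathbb Z$, for some $0<\ell\le2R$. Suppose that $\gamma$ passes within $r$ of every point at distance less than $R$ from $\sigma$. Then every admissible field has a plan with $t_f\le kD+(5k+2)R$.*

*Proof.* Both agents first advance less than $2R$ along the $x$-axis, so that the remaining distance $D'$ is a multiple of $\ell$. Reset the origin and the clock. No pursuer has been triggered, and all are at distance at least $8R$.

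The leader follows $\sigma$ with abscissa

$$x_L(t)=(t/k-5R)_+ .$$

Its speed is at most $1$, and it arrives at time $t_*=k(D'+5R)$.

*Timing.* Call an initial pursuer position $P=(P_x,P_y)$ *relevant* if it is at distance less than $R$ from the leader at some time $t\le t_*$. Then $P_x>-R$, $|P_y|<2R$, and $\|P\|\ge8R$, so $P_x>7R$.

Choose $t_P$ with $\|\gamma(t_P)-P\|\le r$. Then $|t_P/k-P_x|<3.4R$, so $t_P>0$. At every time $t$ at which the leader is closer than $R$ to $P$,

$$t/k=x_L(t)+5R>P_x+4R>t_P/k+0.6R. \tag{20}$$

*The escort's path.* Inscribe a fine polygon in $\gamma([0,t_*+R])$, with a separate vertex at $\gamma(t_P)$ for each relevant $P$. Repeated vertices are allowed. Move every vertex except the first slightly, placing the vertex assigned to $P$ in the open disk of radius $r$ about $P$. The escort flies this polygon at unit speed.

If the polygon is fine enough and the moves are small enough, the escort stays within $0.1R$ of $\gamma(t)$ on $[0,t_*]$. It also triggers the pursuer at each relevant $P$ by time $t_P+0.1R$. Each moved vertex can still be chosen freely in a nonempty open set.

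*No capture.* Choose the vertices in order. At the start of each edge, the escort's position differs from the finitely many current pursuer positions. Pick the next vertex so that the line of the edge contains none of those positions.

Let $\mathbf u$ be the direction of the edge. For a triggered pursuer, $\mathbf z=\mathbf x_E-\mathbf x_P$ satisfies $\dot{\mathbf z}=\mathbf u-\mathbf z/\|\mathbf z\|$. Hence

$$\frac{d}{dt}\|\mathbf z\|\le0,\qquad\frac d{dt}\bigl(\|\mathbf z\|+\mathbf z\cdot\mathbf u\bigr)=0. \tag{21}$$

The pursuer is off the line at the start of the edge, or at its trigger time if that is later. So the conserved quantity is positive. Since $\|\mathbf z\|$ is at least half of it, no capture occurs on the edge.

*Leader safety.* By (20), no untriggered pursuer is ever closer than $R$ to the leader. By (21), a triggered pursuer stays within $r$ of the escort, and hence within $3.5R$ of $(t/k)\mathbf e$. The first trigger thus occurs when $t/k\ge4.5R$. From then on,

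$$t/k-x_L(t)=\min\{t/k,\,5R\}\ge4.5R.$$

Every triggered pursuer is therefore at least $R$ ahead of the leader in the $x$-direction. ∎

### C. Worst-Case Value

**Theorem 2 (Exact Worst-Case Slowdown).** *Let $1<R/r\le7/5$, and let $c$ be given by (1)–(2). For every $D>0$,*

$$|V(D)-cD|\le KR .$$

*Moreover, as $\epsilon/r\to0$,*

$$c=1+\left(1+\sqrt[3]{\frac{31+8\sqrt2}{17}}+o(1)\right)\frac{\epsilon}{r}=1+\bigl(2.355\ldots+o(1)\bigr)\frac{\epsilon}{r}. \tag{22}$$

*Proof.* The lower bound is Theorem 1. For the upper bound, apply Lemma 9 to the slalom with $k=c$ and $\ell=2R\sin\psi$. Its hypotheses follow from (19), Lemma 8, and $c\ge\sec\psi$. The expansion (22) is derived in the Appendix. ∎

## V. Large Safety Margins

For large $\rho$ we determine the slowdown only to within an additive $1$. The argument combines Lemmas 2 and 9 with the usual area bound and back-and-forth sweep from lawn mowing.

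**Proposition 2 (Arbitrary Margins).** *For every $\rho>1$ and $D>0$,*

$$\rho D-K\rho R\le V(D)\le(\rho+1)D+K\rho R .$$

*Proof.* Use Lemma 2 with $\bar t=\rho D$. The points at distance less than $R-\eta$ from the leader's path have total area at least $2(R-\eta)D$. The $(r+\eta)$-neighborhood of a curve of length $\ell$ has area at most $2(r+\eta)\ell+\pi(r+\eta)^2$. Comparing these areas and letting $\eta\to0$ gives the lower bound.

For the upper bound, let $\sigma$ be the $x$-axis. Let $\gamma$ traverse the segments $\{2jr\}\times[-R,R]$, $j\in\mathbb Z$, joined alternately at the top and at the bottom. It passes within $r$ of every point of the strip $|y|\le R$. With $k=\rho+1$, it satisfies $\|\gamma(t)-(t/k)\mathbf e\|\le\sqrt2R$. Lemma 9 applies. ∎

## VI. Numerical Results

The table lists rounded solutions of (1)–(2), with angles in radians. The proofs do not use these values.

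| $R/r$ (area bound) | $a$ | $s$ | $\psi$ | exact slowdown $c$ |
|---|---|---|---|---|
| $10/9$ | 0.327 | 0.490 | 0.475 | 1.237 |
| 1.2 | 0.381 | 0.595 | 0.582 | 1.396 |
| 1.3 | 0.406 | 0.663 | 0.655 | 1.551 |
| 1.4 | 0.416 | 0.706 | 0.703 | 1.685 |

The first row corresponds to the radii $r=1.8$ and $R=2$ used in [5]. Between consecutive points $M_j$, the escort flies a distance $2.262$ and advances $1.829$. A safety margin of $11.1\%$ thus costs $23.7\%$ in worst-case travel time over long distances. In every row, the area bound accounts for less than half of the delay.

## VII. Conclusion

Starting from a clear disk, one escort can bring a leader through any finite field of equally fast, sensing-limited pure pursuers. For margins up to $40\%$ of the sensing radius, the optimal worst-case time per unit distance over long crossings is the constant $c$ in (2). No other maneuver of a single escort, and no more favorable pursuer response, can lower it.

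Several questions remain. We have not determined the exact constant for $R/r>1.4$. The upper bound relies on point capture, and it allows pursuers to come very close to the escort. A positive capture radius would leave Theorem 1 intact but would require a new construction. The corresponding constants for several escorts and in three dimensions are also open.

## Appendix

### Proof of Lemma 1

The first equation of (1) is equivalent to

$$\sin(a/2)=\sin(s/2)/\sqrt{2\rho}. \tag{23}$$

On $[0,\pi/4]$ it defines $a=a(s)$ with $0<a'<1$. The function $R\cos(2s-a)-r\cos s$ equals $\epsilon$ at $s=0$. Its derivative $-R(2-a')\sin(2s-a)+r\sin s$ is negative for $s>0$. At $s=\pi/4$ its value is

$$R\sin a-r/\sqrt2\le r\bigl(\sqrt3\sin(\pi/8)-1/\sqrt2\bigr)<0.$$

So (1) has a unique solution, which depends continuously on $\rho$.

*Part 1.* By (23), $\sin(s/2)\le\sqrt3\sin(a/2)\le\sin a$. Hence $s\le2a$, so $h\le a$ and $h\le s/2<\pi/8$. Expanding $R\cos(s+h)=r\cos s$ gives

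$$p=R\sin h\tan s>0, \tag{24}$$

and clearly $p\le\epsilon$. Since $\tan\psi-\psi$ increases from $0$ to $\infty$ on $[0,\pi/2)$, equation (2) defines a unique $\psi>a$, continuously in $\rho$.

*Part 2.* By (1), $f'(a)=2R\cos a-r\cos s=q$. Since $f''=-f$,

$$f(a)\cos a-f'(a)\sin a=f(0)=2p\sin h.$$

Together with (2), this gives $f(a)=q(\tan\psi-\alpha)$. The sinusoid $f(\theta-\alpha)-Rc\sin\theta$ therefore has value $-q\alpha$ and derivative $0$ at $\theta=\psi$. This is (3).

*Part 3.* We have $\tan\psi-\tan a=\tan\alpha\,(1+\tan a\tan\psi)\ge\alpha+\alpha\tan a\tan\psi$. By (2),

$$q\alpha\tan\psi\le2p\,\frac{\sin h}{\sin a}\le2p\le2\epsilon. \tag{25}$$

If $\alpha\ge h$, then $\psi\ge s$, and (24)–(25) give $q\alpha\le2R\sin h$. If $\alpha<h$, then $q\alpha\le\frac43Rh\le2R\sin h$ as well. Hence $\alpha\le2h$, and

$$q\alpha\le3r\sin h\le2r\sin2h\le2r\sin s.$$

*Part 4.* Setting $\theta=\pi/2$ in (3) gives $Rc\le R+2p+q\alpha\sin\psi$. Thus $\delta\le q\alpha\sin\psi$. By (25), $R(c-1)\le4\epsilon\le4R/3$, so $c<3$. Also $c>q/R>1$.

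*Part 5.* Let $\rho\le7/5$. By (23), $a<0.55$. The difference $s-a(s)$ increases with both $s$ and $\rho$, and evaluating it at $s=\pi/4$, $\rho=7/5$ gives $h<0.33$. Since $p/q\le\epsilon/q\le2/9$, equation (2) yields

$$\tan\psi-\psi<0.064+0.170<\tan(0.81)-0.81.$$

Hence $\psi<0.81$, and $\cos(\psi+h)>\cos(1.14)>0.4\ge\epsilon/r$. ∎

### Derivation of (22)

Set $r=1$ and $b=2s-a$, and let $\epsilon\to0$. By (23), $a\le s/\sqrt2$, so $b\ge(2-1/\sqrt2)s$. By (1), $\cos s-\cos b=\epsilon\cos b$, which forces $s\to0$. Therefore

$$s\sim\sqrt2\,a,\qquad b\sim(2\sqrt2-1)a,\qquad2\epsilon\sim b^2-s^2\sim(7-4\sqrt2)a^2 .$$

In particular, $b^2\sim2\epsilon\,(31+8\sqrt2)/17$. By Lemma 1 and Taylor expansion,

$$q(\tan\psi-\psi)=f(a)-qa=\epsilon b-\frac{a^3}3-\frac{b^3}6+\frac{s^3}3+o(a^3)\sim\frac23\,\epsilon b .$$

Thus $\psi^3\sim2\epsilon b$, so $\psi^2/2\sim\epsilon\,\bigl((31+8\sqrt2)/17\bigr)^{1/3}$. Substituting into $c=(1+\epsilon/R)\sec\psi$ gives (22). ∎
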